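\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Convexity in time of information divergences of Markov chains and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the $\pi$-weighted R\'enyi divergence $R_\alpha(P^t\|\Pi)$ between a finite Markov chain and its equilibrium is convex in time. This holds for all lazy reversible chains if and only if $\alpha$ is a positive integer. More precisely, for reversible chains with non-negative spectrum we determine, up to boundary points, which vectors occur as second differences of this sequence. At $\alpha=1$ they are the non-negative vectors, and at $\alpha=2,3,\dots$ they come from moment sequences. At every other positive order, every vector occurs. For $\alpha>1$ our examples are continuous-time symmetric random walks on finite groups, so the result also describes the growth of the R\'enyi entropy of such walks. The $\alpha$-divergence behaves differently: $D_\alpha(Me^{tQ}\|\Pi)$ is convex in $t$, for all reversible generators $Q$ and all $\pi$-stationary $M$ commuting with $Q$, if and only if $1\le\alpha\le3$. Consequences for Tsallis entropy, mixing times and Ces\`aro averages are given.
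\end{abstract}

\section{Introduction}

Does a Markov chain approach equilibrium with diminishing returns, each step removing at most as much divergence as the step before? We answer this question for the R\'enyi divergence of Markov chains introduced by \citet{WC}. The answer depends on whether the order is an integer.

We first recall the quantities involved. Let $P$ be an ergodic transition matrix on a finite set $\mathcal X$ with stationary distribution $\pi$, and put $\Pi(x,y)=\pi(y)$. For $\alpha\in(0,1)\cup(1,\infty)$,
\[
R_\alpha(P^t\|\Pi)=\frac1{\alpha-1}\ln\sum_{x,y}\pi(x)\pi(y)\left(\frac{P^t(x,y)}{\pi(y)}\right)^{\alpha}.
\]
The $\alpha$-divergence is $D_\alpha=(e^{(\alpha-1)R_\alpha}-1)/(\alpha-1)$. At $\alpha=1$ both become the mutual information $I(X_0;X_t)$ of the stationary chain. Wang and Choi estimate the first time at which these sequences fall below a given level. Our subject is their shape.

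Two cases are classical. Mutual information is convex in $t$ for every stationary chain \citep[problems to Chapter 4]{CT}. For random walks on groups, this is the monotonicity of entropy increments of \citet{KV}. For reversible $P$ with eigenvalues $\lambda_i$, the sequence $R_2(P^t\|\Pi)=\ln\sum_i\lambda_i^{2t}$ is also convex. One might expect the orders between $1$ and $2$ to follow, but none of them does. Our main result is \textbf{a description, at every order, of the possible second differences of $R_\alpha(P^t\|\Pi)$}.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Let $P$ range over ergodic reversible chains with non-negative spectrum, and consider $R_\alpha(P^t\|\Pi)$ for $1\le t\le m$, modulo affine functions of $t$.
\begin{itemize}
\item If $\alpha=1$, the only constraint is convexity.
\item If $\alpha\in\{2,3,\dots\}$, the only constraint is that $e^{(\alpha-1)R_\alpha(P^t\|\Pi)}$ is a moment sequence of a measure on $[0,\infty)$.
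\item If $\alpha>0$ is not an integer, there is no constraint: any prescribed second differences are attained exactly.
\end{itemize}
For $\alpha>1$, continuous-time symmetric random walks on finite groups suffice.
\end{theorem}

It follows that the orders at which convexity always holds are $\{1\}$ for ergodic chains, $\{1,2\}$ for reversible chains, and $\{1,2,3,\dots\}$ for lazy reversible chains (Corollary \ref{cor:classes}). The constraints at integer orders are easy, and the work lies in the constructions. We embed an arbitrary non-negative matrix, approximately, in the convolution algebra of a free product. This lets us turn the failure of fractional entrywise powers to preserve positive semidefiniteness \citep{Sch,FH} into a statement about time.

Our second result is \textbf{a sharp range of orders for convexity of the $\alpha$-divergence}.

\begin{theorem}[Informal version of Theorem \ref{thm:D}]
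The function $t\mapsto D_\alpha(Me^{tQ}\|\Pi)$ is convex for every $\pi$-reversible generator $Q$ and every $\pi$-stationary $M$ commuting with $Q$ if and only if $1\le\alpha\le3$.
\end{theorem}

The closest earlier results concern the heat flow. On the line, Tsallis entropy \citep{Hung} and R\'enyi entropy \citep{WYG} are concave in time for $0<\alpha\le3$. \citet{Sun} obtains concavity of Tsallis entropy for $1\le\alpha\le3$ in every dimension, and \citet{WY} treat manifolds. These arguments use the chain rule, which jump processes lack, and we replace it by a four-point inequality. For Markov chains the range $1\le\alpha\le2$ can also be deduced from the tensorization inequality of \citet{LO}, so the new part is $2<\alpha\le3$. Relative entropy from an arbitrary initial law need not decay convexly \citep{CDP}. See also \citet{WJ} on mutual information along the heat flow, and \citet{GPT} on asymptotic R\'enyi entropies of random walks on groups.

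Section \ref{sec:def} fixes notation. Section \ref{sec:prop} contains the constraints, the constructions and the four-point inequality. The two theorems are deduced in Sections \ref{sec:R} and \ref{sec:D}, and Section \ref{sec:mix} turns to mixing times.

\section{Basic definitions}\label{sec:def}

Each chain below has its own finite state space and positive stationary distribution $\pi$.

\begin{definition}[Divergences from equilibrium]
For a $\pi$-stationary transition matrix $M$, let $h(x,y)=M(x,y)/\pi(y)$ and $Z_\alpha(M)=\sum_{x,y}\pi(x)\pi(y)h(x,y)^\alpha$. For $\alpha\ne1$,
\[
D_\alpha(M\|\Pi)=\frac{Z_\alpha(M)-1}{\alpha-1},\qquad R_\alpha(M\|\Pi)=\frac{\ln Z_\alpha(M)}{\alpha-1}.
\]
Their common limit at $\alpha=1$ is $D_1=R_1=\sum_{x,y}\pi(x)\pi(y)h(x,y)\ln h(x,y)$.
\end{definition}

\begin{definition}[Three classes of chains]
We define $\mathcal L_g\subset\mathcal L_c\subset\mathcal L_+$ as follows.
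\begin{itemize}
\item $\mathcal L_+$ consists of the irreducible reversible transition matrices with non-negative eigenvalues. It includes those that are lazy, meaning $P(x,x)\ge1/2$ for all $x$.
\item $\mathcal L_c$ consists of the matrices $e^Q$, with $Q$ an irreducible reversible generator.
\item $\mathcal L_g$ consists of those $e^Q\in\mathcal L_c$ for which the state space is a group and $Q(x,y)=Q(y,x)$ depends only on $x^{-1}y$.
\end{itemize}
\end{definition}

We write $\|\cdot\|_\alpha$ for the $\ell^\alpha$ norm with respect to counting measure. For a matrix it is taken entrywise, so that $\|B\|_\alpha^\alpha=\sum_{x,y}|B(x,y)|^\alpha$. If a random walk on a finite group $G$ starts at the identity and has law $\mu_t$ at time $t$, then
\begin{equation}\label{eq:group}
R_\alpha(P^t\|\Pi)=\ln|G|+\frac{\alpha}{\alpha-1}\ln\|\mu_t\|_\alpha .
\end{equation}
This is $\ln|G|$ minus the R\'enyi entropy of $\mu_t$. It also equals the worst-case R\'enyi divergence, because all starting points are equivalent.

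\begin{definition}[Second differences and approximable sequences]
Fix $m\ge3$. For $r:\{1,\dots,m\}\to\mathbb R$, put
\[
\Delta^2r=\big(r(t+1)-2r(t)+r(t-1)\big)_{t=2}^{m-1}\in\mathbb R^{m-2}.
\]
Let $\kappa_\alpha(P)$ be this vector for $r(t)=R_\alpha(P^t\|\Pi)$. Given a class $\mathcal A$ of chains, $r$ is called $\mathcal A$-approximable if $\Delta^2r$ lies in the closure of $\kappa_\alpha(\mathcal A)$.
\end{definition}

Approximability is preserved under pointwise limits and under the addition of affine functions. We use both facts without comment.

\begin{definition}[The sets $\mathcal C_\alpha$]
Put $\mathcal C_1=[0,\infty)^{m-2}$, and $\mathcal C_\alpha=\mathbb R^{m-2}$ for non-integer $\alpha>0$. For an integer $\alpha\ge2$, let $\mathcal C_\alpha$ be the closure of the set of vectors $\Delta^2r$ with
\begin{equation}\label{eq:moment}
r(t)=\frac1{\alpha-1}\ln\sum_{j=1}^Nc_j\rho_j^t,\qquad N\ge1,\quad c_j,\rho_j>0.
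\end{equation}
\end{definition}

Finally, a real matrix $A$ is called \emph{admissible} if it is symmetric and its off-diagonal entries are non-negative. Then $e^{tA}$ has non-negative entries for $t\ge0$. No condition is placed on the row sums of $A$.

\section{Properties of $R_\alpha$ and $D_\alpha$ as functions of time}\label{sec:prop}

The results of this section are arranged as follows.
\begin{itemize}
\item Constraints at integer orders: Proposition \ref{prop:integer}
\item From approximation to exact attainment: Proposition \ref{prop:exact}
\item Realization of matrix semigroups on groups: Propositions \ref{prop:free}, \ref{prop:realize} and \ref{prop:compress}
\item Non-integer orders above one: Proposition \ref{prop:noninteger}
\item Orders at most one: Proposition \ref{prop:small}
\item Four-point inequalities for $D_\alpha$: Proposition \ref{prop:four}
\end{itemize}

We start with the constraints. Item (i) is the classical fact recalled above, and item (ii) is the usual expansion of an integer power.

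\begin{proposition}[Integer orders]\label{prop:integer}
\leavevmode
\begin{enumerate}[label=(\roman*).]
\item For every $\pi$-stationary $P$, the sequence $R_1(P^t\|\Pi)$, $t\ge0$, is convex.
\item For $P\in\mathcal L_+$ and an integer $\alpha\ge2$, the sequence $R_\alpha(P^t\|\Pi)$, $t\ge0$, is convex, and $\kappa_\alpha(P)\in\mathcal C_\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $t\ge1$, stationarity and the Markov property give
\[
I(X_0;X_{t-1})-I(X_0;X_t)=I(X_0,X_1;X_t)-I(X_0;X_t)=I(X_1;X_t\mid X_0).
\]
This is non-increasing in $t$ by data processing, which proves (i).

For (ii), take a real orthonormal eigenbasis $(\phi_i)$ of $L^2(\pi)$. Then $P^t(x,y)/\pi(y)=\sum_i\lambda_i^t\phi_i(x)\phi_i(y)$, and so
\[
Z_\alpha(P^t)=\sum_{i_1,\dots,i_\alpha}(\lambda_{i_1}\cdots\lambda_{i_\alpha})^t\Big(\sum_x\pi(x)\phi_{i_1}(x)\cdots\phi_{i_\alpha}(x)\Big)^2 .
\]
Since all $\lambda_i\ge0$, this is log-convex by the Cauchy--Schwarz inequality. For $t\ge1$, discarding the vanishing terms gives the form \eqref{eq:moment}.
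\end{proof}

\begin{remark}
Time $0$ is omitted from $\kappa_\alpha$ because the first step is special. For reversible $P$, put $S(x,y)=\sqrt{\pi(x)/\pi(y)}\,P(x,y)$ and $v=\pi^{1-\alpha/2}$, so that $Z_\alpha(P^t)=\sum_{x,y}v(x)v(y)S^t(x,y)^\alpha$. If $\alpha>1$ and $T(x,y)=S(x,y)^\alpha$, then $S^2(x,y)^\alpha\ge T^2(x,y)$. Hence
\[
Z_\alpha(P)^2=\langle v,Tv\rangle^2\le\|v\|_2^2\|Tv\|_2^2\le Z_\alpha(I)Z_\alpha(P^2).
\]
\end{remark}

The next result allows all later constructions to be approximate.

\begin{proposition}[Sums and exact attainment]\label{prop:exact}
Let $\alpha>0$ and $\mathcal A\in\{\mathcal L_g,\mathcal L_c\}$. A sum of $\mathcal A$-approximable sequences is $\mathcal A$-approximable. Every interior point of the closure of $\kappa_\alpha(\mathcal A)$ belongs to $\kappa_\alpha(\mathcal A)$.
\end{proposition}

\begin{proof}
The class $\mathcal A$ is closed under tensor products, and $R_\alpha$ is additive under them. Thus $\kappa_\alpha(\mathcal A)$ is closed under addition, which gives the first claim.

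The walk on $\mathbb Z_2$ with second eigenvalue $\rho\in(0,1)$ belongs to $\mathcal L_g$. Its divergence at time $t$ is $\psi(\rho^t)$, where $\psi$ is analytic near $0$ and $\psi(u)=\alpha u^2/2+O(u^4)$. The functions $\rho\mapsto\partial_\rho\psi(\rho^t)$, $1\le t\le m$, vanish at $0$ to the distinct orders $2t-1$. They are therefore linearly independent on every interval $(0,\varepsilon)$. So the map
\[
(\rho_1,\dots,\rho_m)\mapsto\Big(\sum_j\psi(\rho_j^t)\Big)_{t=1}^m
\]
has an invertible Jacobian somewhere in $(0,\varepsilon)^m$. As $\Delta^2$ is an open map, every neighbourhood of $0$ contains a non-empty open set $O\subset\kappa_\alpha(\mathcal A)$.

Given an interior point $s$ of the closure, choose $O$ so that $s-O$ lies in the closure. Being open, $s-O$ meets $\kappa_\alpha(\mathcal A)$. Hence $s\in\kappa_\alpha(\mathcal A)+O\subset\kappa_\alpha(\mathcal A)$.
\end{proof}

We now encode matrices by measures on a group. Let $K$ be a cyclic group of order $q$, and let $\Gamma=K*\langle z\rangle$ be its free product with an infinite cyclic group. Products of functions on $\Gamma$ are convolutions, and group elements are identified with point masses. Let $u$ be the uniform distribution on $K$, so that $u^2=u$ and $\|u\|_\alpha=q^{1/\alpha-1}$. For an $n\times n$ matrix $B$ with non-negative entries, define
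\[
\nu_B=\sum_{x,y=1}^nB(x,y)\,z^xuz^{-y}.
\]
This measure is symmetric whenever $B$ is. For large $q$, the measures $z^xuz^{-y}$ multiply almost like matrix units.

\begin{proposition}[Matrices in a free product]\label{prop:free}
Let $\alpha>1$ and $\theta=(9/q)^{\min\{1/\alpha,\,1-1/\alpha\}}$.
\begin{enumerate}[label=(\roman*).]
\item For fixed $B$, we have $\|\nu_B\|_\alpha/\|u\|_\alpha\to\|B\|_\alpha$ as $q\to\infty$.
\item If the row sums of $B$ are at most $b$, then for all $k\ge1$,
\[
\|\nu_B^k-\nu_{B^k}\|_\alpha\le nb^k\big((1+n\theta)^k-1\big)\|u\|_\alpha .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By the normal form in a free product, the sets $z^x(K\setminus\{1\})z^{-y}$ are disjoint from each other and from $\langle z\rangle$. The restriction of $\nu_B$ to their union has norm $q^{-1}(q-1)^{1/\alpha}\|B\|_\alpha$. The remainder has norm at most $\|B\|_1/q$. This proves (i).

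For (ii), we first show that
\begin{equation}\label{eq:mismatch}
\|\varphi z^ju\|_\alpha\le\theta\|\varphi\|_\alpha\qquad\text{whenever }\varphi u=\varphi\text{ and }j\ne0.
\end{equation}
Such a $\varphi$ is a function on the cosets $\Gamma/K$, and the operator $T\varphi=\varphi z^ju$ acts by
\[
T\varphi(gK)=\frac1q\sum_{h\in K}\varphi(ghz^{-j}K).
\]
For each $g\in\Gamma$, draw an edge from $gK$ to $gz^{-j}K$. Every vertex has $q$ outgoing and $q$ incoming edges, and $T$ averages over the outgoing ones. In particular, $T$ is a contraction on $\ell^1$ and on $\ell^\infty$.

A cycle in the underlying undirected graph would give a relation
\[
z^{\pm j}h_1z^{\pm j}\cdots h_{l-1}z^{\pm j}\in K,
\]
with $h_i\ne1$ whenever the neighbouring exponents have opposite signs. The normal form rules this out. The graph is thus a union of $2q$-regular trees, whose adjacency operator has $\ell^2$ norm $2\sqrt{2q-1}$ \citep{Kes}. So $T$ has norm at most $3/\sqrt q$ on $\ell^2$, and Riesz--Thorin interpolation gives \eqref{eq:mismatch}.

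Now expand
\[
\nu_B^k=\sum_{x_1,y_1,\dots,x_k,y_k}\Big(\prod_iB(x_i,y_i)\Big)\,z^{x_1}u\,z^{x_2-y_1}u\cdots z^{x_k-y_{k-1}}u\,z^{-y_k}.
\]
Call $i<k$ a mismatch if $x_{i+1}\ne y_i$. The terms without mismatches sum to $\nu_{B^k}$. A word with $l$ mismatches has norm at most $\theta^l\|u\|_\alpha$, by \eqref{eq:mismatch}. The coefficients of the words with a given set of $l$ mismatches sum to at most $n^{l+1}b^k$. Summing over the non-empty sets of mismatches gives (ii).
\end{proof}

To pass to finite groups, we use that a free product of residually finite groups is residually finite \citep{Gru}. Thus for each finite $E\subset\Gamma$, some homomorphism to a finite group is injective on $E$. If $\mu$ is a probability measure on $\Gamma$ and $\bar\mu$ is its image, then for $\alpha>1$,
\begin{equation}\label{eq:quotient}
\big|\,\|\bar\mu\|_\alpha-\|\mu\|_\alpha\big|\le\mu(\Gamma\setminus E).
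\end{equation}
Indeed, both norms lie between $\|\mu\mathbf 1_E\|_\alpha$ and $\|\mu\mathbf 1_E\|_\alpha+\mu(\Gamma\setminus E)$.

\begin{proposition}[Realization on finite groups]\label{prop:realize}
If $\alpha>1$ and $A$ is admissible, then $t\mapsto\frac\alpha{\alpha-1}\ln\|e^{tA}\|_\alpha$ is $\mathcal L_g$-approximable.
\end{proposition}

\begin{proof}
Put $\Lambda=(\ln q)^2$ and $B=A+\Lambda I$, which has non-negative entries for large $q$. Its row sums are at most $b=\Lambda+\|A\|_1$. Summing the exponential series and using Proposition \ref{prop:free}(ii), we obtain
\[
\big\|\exp(t\nu_B)-e^{\Lambda t}\nu_{e^{tA}}\big\|_\alpha\le1+n+ne^{tb}\big(e^{tbn\theta}-1\big)\|u\|_\alpha ,
\]
where $1+n$ bounds the term $k=0$. As $q\to\infty$, we have $b\theta\to0$ and $e^{\Lambda t}\|u\|_\alpha\to\infty$. Proposition \ref{prop:free}(i) then gives
\begin{equation}\label{eq:limit}
\frac{\|\exp(t\nu_B)\|_\alpha}{e^{\Lambda t}\|u\|_\alpha}\longrightarrow\|e^{tA}\|_\alpha,\qquad1\le t\le m.
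\end{equation}

The symmetric walk on $\Gamma$ with jump rates $\nu_B$ has law $\mu_t=e^{-t\|B\|_1}\exp(t\nu_B)$. The logarithm of the left side of \eqref{eq:limit} differs from $\ln\|\mu_t\|_\alpha$ by an affine function of $t$. For each $q$, \eqref{eq:quotient} gives an image of this walk on a finite group that approximates $\|\mu_1\|_\alpha,\dots,\|\mu_m\|_\alpha$ as closely as desired. The image is irreducible on the subgroup generated by its jumps, and \eqref{eq:group} completes the proof.
\end{proof}

For $\alpha\ne2$ we can also choose which entries of $e^{tA}$ are counted.

\begin{proposition}[Compressions]\label{prop:compress}
Let $\alpha>1$ with $\alpha\ne2$. Let $A$ be admissible, and let $F\ne0$ be a rectangular matrix of compatible size with non-negative entries. Then $t\mapsto\frac\alpha{\alpha-1}\ln\|Fe^{tA}F^{\mathsf T}\|_\alpha$ is $\mathcal L_g$-approximable.
\end{proposition}

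\begin{proof}
We first treat a principal submatrix of $e^{tA}$, with index set $U$. Replace each index $x$ of $A$ by $n_x$ copies $(x,i)$. Let $E((x,i),y)=n_x^{-1/2}\mathbf 1_{\{x=y\}}$, so that $E^{\mathsf T}E=I$. For large $\Lambda$ the matrix $\widetilde A=E(A+\Lambda I)E^{\mathsf T}-\Lambda I$ is admissible, and
\[
e^{t\widetilde A}=Ee^{tA}E^{\mathsf T}+e^{-\Lambda t}(I-EE^{\mathsf T}).
\]
Therefore
\[
\lim_{\Lambda\to\infty}\|e^{t\widetilde A}\|_\alpha^\alpha=\sum_{x,y}(n_xn_y)^{1-\alpha/2}e^{tA}(x,y)^\alpha .
\]
If $\alpha<2$, take $n_x=N$ on $U$ and $n_x=1$ elsewhere. If $\alpha>2$, do the opposite. After division by a factor independent of $t$, the sum converges as $N\to\infty$ to $\sum_{x,y\in U}e^{tA}(x,y)^\alpha$. Proposition \ref{prop:realize} thus gives the claim for principal submatrices.

For general $F$, let $U$ index its rows and $W$ its columns, and consider
\[
A_\Lambda=\begin{pmatrix}-\Lambda I&F\\F^{\mathsf T}&A\end{pmatrix},\qquad Y(t)=e^{tA_\Lambda}.
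\]
The matrix $A_\Lambda$ is admissible, so it suffices to show that $\Lambda^2Y_{UU}(t)\to Fe^{tA}F^{\mathsf T}$ for $1\le t\le m$. Variation of constants and symmetry give
\begin{align*}
Y_{UW}(t)&=\int_0^te^{-\Lambda s}FY_{WW}(t-s)\,ds,\\
Y_{UU}(t)&=e^{-\Lambda t}I+\iint_{s,s'\ge0,\ s+s'\le t}e^{-\Lambda(s+s')}FY_{WW}(t-s-s')F^{\mathsf T}\,ds\,ds'.
\end{align*}
The largest eigenvalue of $A_\Lambda$ is non-increasing in $\Lambda$, so $Y$ is bounded on $[0,m]$ uniformly in $\Lambda\ge0$. The first identity gives $Y_{UW}=O(1/\Lambda)$. Since $Y_{WW}'=AY_{WW}+F^{\mathsf T}Y_{UW}$ and $Y_{WW}(0)=I$, we get $Y_{WW}(t)\to e^{tA}$ uniformly on $[0,m]$. The second identity now gives the required limit.
\end{proof}

Only in the next proof does it matter that $\alpha$ is not an integer. The matrix $1+\varepsilon xy$ used there is the example of \citet{FH}.

\begin{proposition}[Non-integer orders above one]\label{prop:noninteger}
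If $\alpha>1$ is not an integer, then every sequence is $\mathcal L_g$-approximable.
\end{proposition}

\begin{proof}
Let $k=\lceil\alpha\rceil+1$, so that $\binom\alpha k<0$. For $\varepsilon>0$ and $w=(w_0,\dots,w_k)\in\mathbb R^{k+1}$, put
\[
c(w)=\frac{\alpha}{\alpha-1}\cdot\frac{\sum_{x,y=0}^kw_xw_y(1+\varepsilon xy)^\alpha}{\sum_{x,y=0}^k(1+\varepsilon xy)^\alpha}.
\]
This is positive for $w\equiv1$. For $w_x=(-1)^x\binom kx$, the sum $\sum_xw_xx^j$ vanishes when $j<k$ and equals $(-1)^kk!$ when $j=k$. The binomial series then gives
\[
\sum_{x,y}w_xw_y(1+\varepsilon xy)^\alpha=\binom\alpha k(k!)^2\varepsilon^k+O(\varepsilon^{k+1}).
\]
Fix $\varepsilon$ so small that this is negative. Then $c$ takes both signs.

Given $w$, $\lambda>0$ and a small $\eta>0$, define an admissible $4\times4$ matrix $A$ and a non-negative $(k+1)\times4$ matrix $F$ by
\[
A=I_2\otimes\frac\lambda2\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad F(x,\cdot)=(1,\sqrt\varepsilon\,x)\otimes\frac{(1+\eta w_x,\,1-\eta w_x)}{\sqrt2}.
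\]
Then $Fe^{tA}F^{\mathsf T}(x,y)=(1+\varepsilon xy)(1+\eta^2w_xw_ye^{-\lambda t})$, and hence
\[
\frac\alpha{\alpha-1}\ln\|Fe^{tA}F^{\mathsf T}\|_\alpha=\text{const}+\eta^2c(w)e^{-\lambda t}+O(\eta^4).
\]
This sequence is approximable by Proposition \ref{prop:compress}. For $s>0$, take $\eta^2=s/N$, add $N$ copies using Proposition \ref{prop:exact}, and let $N\to\infty$. We find that $s\,c(w)e^{-\lambda t}$ is approximable. As $c$ takes both signs, so is every real multiple of $e^{-\lambda t}$. The sequences $e^{-\lambda t}$ with $\lambda=1,\dots,m$ form a basis of $\mathbb R^m$, and taking sums finishes the proof.
\end{proof}

For $\alpha\le1$ a simpler mechanism is available, namely disjoint unions of chains with cutoff.

\begin{proposition}[Orders at most one]\label{prop:small}
If $0<\alpha<1$, every sequence is $\mathcal L_c$-approximable. If $\alpha=1$, every convex sequence is $\mathcal L_c$-approximable.
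\end{proposition}

\begin{proof}
Fix $\tau>0$, integers $d\ge k\ge1$ and a prime $p>d$. Any $k$ of the vectors $v_j=(1,j,\dots,j^{k-1})\in\mathbb F_p^k$, $1\le j\le d$, are linearly independent. Consider the walk that, at rate $k/\tau$, picks $j$ uniformly and adds a uniform multiple of $v_j$. Let $P$ be its transition matrix at time $1$, and let $S_t$ be the set of indices picked by time $t$. Given $S_t$, the displacement is uniform on a subspace of dimension $\min\{|S_t|,k\}$.

The density of the displacement with respect to $\pi$ equals $\mathbb P(|S_t|\ge k)$ outside a set of measure at most $2^d/p$. For $\alpha<1$, H\"older's inequality bounds the contribution of that set to $Z_\alpha$ by $(2^d/p)^{1-\alpha}$. For $\alpha=1$, conditioning on $S_t$ changes the Shannon entropy by at most $d\ln2$. So, as $p\to\infty$,
\[
Z_\alpha(P^t)\to\mathbb P(|S_t|\ge k)^\alpha\quad(\alpha<1),\qquad\frac{R_1(P^t\|\Pi)}{k\ln p}\to\mathbb E\Big(1-\frac{|S_t|}k\Big)_+ .
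\]
As $d\to\infty$, $|S_t|$ converges in law to a Poisson variable of mean $kt/\tau$. Letting $k\to\infty$ last, we obtain a sequence of walks along which
\begin{equation}\label{eq:cutoff}
Z_\alpha(P^t)\to\mathbf 1_{\{t>\tau\}}\quad(\alpha<1,\ t\ne\tau),\qquad\frac{R_1(P^t\|\Pi)}{k\ln p}\to(1-t/\tau)_+ .
\end{equation}

Next, let $P$ be a disjoint union of chains $P_i\in\mathcal L_c$, where the $i$th component is given stationary mass $w_i$. Then
\begin{equation}\label{eq:union}
\begin{aligned}
Z_\alpha(P^t)&=\sum_iw_i^{2-\alpha}Z_\alpha(P_i^t),\\
R_1(P^t\|\Pi)&=\sum_iw_i\big(R_1(P_i^t\|\Pi_i)-\ln w_i\big).
\end{aligned}
\end{equation}
Such a union is a limit of chains in $\mathcal L_c$ with the same $\pi$, obtained by adding a small multiple of $\Pi-I$ to its generator.

For $\alpha<1$, take $m$ components as in \eqref{eq:cutoff}, with $\tau_i=i-1/2$. Then $Z_\alpha(P^t)$ tends to $\sum_{i\le t}w_i^{2-\alpha}$. Up to a constant factor, this can be any positive strictly increasing sequence. For any $r$, the sequence $e^{(\alpha-1)(r(t)-bt)}$ is of this kind when $b$ is large. Hence $r$ is approximable.

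For $\alpha=1$ and $c>0$, give the walk in \eqref{eq:cutoff} mass $c/(k\ln p)$, and put the remaining mass on a single state. This shows that $c(1-t/\tau)_+$ is approximable. For $\tau=2,\dots,m-1$, the second differences of these sequences are the positive multiples of the coordinate vectors. Taking sums gives the claim.
\end{proof}

The last result of this section controls the second derivative of $D_\alpha$. For a smooth $f$ and $a,b,c,d>0$, put $\delta=a-b-c+d$ and
\begin{align*}
J_1&=f''(a)(b-a)(c-a)+f''(b)(a-b)(d-b)\\
&\qquad+f''(c)(a-c)(d-c)+f''(d)(b-d)(c-d),\\
J_2&=\delta\,\big(f'(a)-f'(b)-f'(c)+f'(d)\big).
\end{align*}

\begin{proposition}[Four-point inequalities]\label{prop:four}
Let $f(v)=(v^\alpha-1)/(\alpha-1)$. If $1<\alpha<2$, then $J_1+J_2\ge0$. If $2<\alpha<3$, then $3J_2-J_1\ge0$.
\end{proposition}

\begin{proof}
Both $J_1$ and $J_2$ depend linearly on $f''$. Up to positive constants, $f''(v)$ equals
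\[
\int_0^\infty\frac{s^{\alpha-2}}{v+s}\,ds\quad(1<\alpha<2),\qquad\int_0^\infty\Big(1-\frac s{v+s}\Big)s^{\alpha-3}\,ds\quad(2<\alpha<3).
\]
So we first take $f''(v)=1/(v+s)$. Put
\[
S=a+d+2s,\qquad T=b+c+2s,\qquad\xi=\frac{(a+s)(d+s)}{(b+s)(c+s)}.
\]
Then $\delta=S-T$, and expanding gives $J_1=S(1/\xi-1)+T(\xi-1)$ and $J_2=\delta\ln\xi$. Hence
\[
J_1+J_2=S(\ln\xi+1/\xi-1)+T(\xi-1-\ln\xi)\ge0,
\]
which proves the first claim.

For the same $f$ we now bound $3J_2-J_1$ from above. The expressions are unchanged under $(S,T,\xi)\mapsto(T,S,1/\xi)$, so we may assume $\delta\ge0$. With $\omega=|\xi^{1/2}-\xi^{-1/2}|$ we have $1-1/\xi\le\ln\xi\le\omega$. Since $T\ge2s$,
\[
3J_2-J_1=3\delta\ln\xi+\delta(1-1/\xi)-T\omega^2\le4\delta\omega-T\omega^2\le\frac{4\delta^2}T\le\frac{2\delta^2}s .
\]
For $f''\equiv1$ we have $J_1=J_2=\delta^2$. Thus for $f''(v)=1-s/(v+s)$,
\[
3J_2-J_1\ge2\delta^2-s\cdot\frac{2\delta^2}s=0 .
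\]
Integrating over $s$ proves the second claim.
\end{proof}

\section{Applications}

\subsection{The second differences of the R\'enyi divergence}\label{sec:R}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
For every $\alpha>0$ and $m\ge3$, the closure of $\kappa_\alpha(\mathcal L_c)$ is $\mathcal C_\alpha$, and
\[
\operatorname{int}\mathcal C_\alpha\subset\kappa_\alpha(\mathcal L_c)\subset\kappa_\alpha(\mathcal L_+)\subset\mathcal C_\alpha .
\]
For $\alpha>1$ the same holds with $\mathcal L_g$ in place of $\mathcal L_c$.

In particular, let $\alpha>1$ be a non-integer and let $s_2,\dots,s_{m-1}$ be any real numbers. Then some continuous-time symmetric random walk on a finite group satisfies
\[
R_\alpha(P^{t+1}\|\Pi)-2R_\alpha(P^t\|\Pi)+R_\alpha(P^{t-1}\|\Pi)=s_t,\qquad2\le t\le m-1.
\]
\end{theorem}

\begin{proof}
The inclusion $\kappa_\alpha(\mathcal L_+)\subset\mathcal C_\alpha$ is Proposition \ref{prop:integer} at integer orders, and is trivial otherwise. By Proposition \ref{prop:exact}, it remains to prove density in $\mathcal C_\alpha$. For $\alpha\le1$ this is Proposition \ref{prop:small}, and for non-integer $\alpha>1$ it is Proposition \ref{prop:noninteger}.

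Let $\alpha\ge2$ be an integer, and let $r$ be as in \eqref{eq:moment}. By approximating the $c_j$ by rationals and clearing denominators, we may assume that they are integers. Apply Proposition \ref{prop:realize} to the diagonal matrix in which $(\ln\rho_j)/\alpha$ appears $c_j$ times.
\end{proof}

\begin{corollary}\label{cor:classes}
Let $\alpha>0$. The sequence $R_\alpha(P^t\|\Pi)$ is convex
\begin{enumerate}[label=(\roman*).]
\item for all lazy reversible ergodic $P$ if and only if $\alpha$ is an integer;
\item for all reversible ergodic $P$ if and only if $\alpha\in\{1,2\}$;
\item for all ergodic $P$ if and only if $\alpha=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Proposition \ref{prop:integer} and, for (ii), from $Z_2(P^t)=\sum_i\lambda_i^{2t}$.

For non-integer $\alpha$, Theorem \ref{thm:main} gives a chain $e^Q$ whose sequence is not convex. The chain $e^{Q/N}$ is lazy for large $N$, and its sequence fails to be convex along the multiples of $N$.

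It remains to exclude integers $\alpha\ge3$ in (ii) and $\alpha=2$ in (iii). Suppose that a non-negative matrix $B$ satisfies
\begin{equation}\label{eq:B}
\|B^2\|_\alpha^2>\|B\|_\alpha\|B^3\|_\alpha .
\end{equation}
By Proposition \ref{prop:free}, $\|\nu_B^t\|_\alpha/\|u\|_\alpha\to\|B^t\|_\alpha$ as $q\to\infty$. So for large $q$, the convolution powers of the step distribution $\nu_B/\|B\|_1$ satisfy the same strict inequality. It survives passage to a suitable finite quotient, and then a small admixture of the uniform distribution, which makes the walk ergodic. By \eqref{eq:group}, convexity fails for this walk. The walk is reversible if $B$ is symmetric.

For the adjacency matrix of the path on three vertices, $\|B^t\|_\alpha^\alpha$ equals $4$, $2^\alpha+4$ and $4\cdot2^\alpha$ at $t=1,2,3$. Then \eqref{eq:B} reads $(2^\alpha-4)^2>0$, which completes (ii). For (iii), take the nilpotent Jordan block of size three, for which $B^2\ne0=B^3$.
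\end{proof}

\subsection{Convexity of the $\alpha$-divergence in continuous time}\label{sec:D}

For $\alpha>1$, convexity of $R_\alpha$ means log-convexity of $Z_\alpha$, while convexity of $D_\alpha$ means only convexity of $Z_\alpha$. The weaker property holds on an interval of orders.

\begin{theorem}\label{thm:D}
Let $Q$ be a $\pi$-reversible generator, and let $M$ be a $\pi$-stationary transition matrix with $MQ=QM$. If $1\le\alpha\le3$, then $t\mapsto D_\alpha(Me^{tQ}\|\Pi)$ is convex on $[0,\infty)$. For every other $\alpha>0$, this fails for some translation-invariant $M$ and $Q$ on a finite abelian group.
\end{theorem}

\begin{proof}
By continuity we may assume $\alpha\in(1,2)\cup(2,3)$. Replacing $M$ by $(1-\varepsilon)M+\varepsilon\Pi$, we may also assume that $h(x,y)=Me^{tQ}(x,y)/\pi(y)$ is positive. Let $Q_1$ and $Q_2$ denote $Q$ acting on the first and second variable. Commutation and reversibility give $\partial_th=Q_1h=Q_2h$. With $f$ as in Proposition \ref{prop:four} and $\mathbb E$ the mean under $\pi\otimes\pi$,
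\begin{equation}\label{eq:second}
\frac{d^2}{dt^2}\mathbb Ef(h)=\mathbb E\big[f''(h)(Q_1h)(Q_2h)\big]+\mathbb E\big[f'(h)Q_1Q_2h\big]=:I_1+I_2 .
\end{equation}
Here $I_1\ge0$, because $Q_1h=Q_2h$. Expand both generators as sums over jumps, and symmetrize under $x\leftrightarrow x'$ and $y\leftrightarrow y'$. This gives
\[
I_i=\frac14\sum_{x\ne x'}\sum_{y\ne y'}\pi(x)Q(x,x')\,\pi(y)Q(y,y')\,J_i,\qquad i=1,2,
\]
where $J_i$ is evaluated at $(a,b,c,d)=(h(x,y),h(x',y),h(x,y'),h(x',y'))$. By Proposition \ref{prop:four}, $I_1+I_2\ge0$ for $1<\alpha<2$, and $I_2\ge I_1/3\ge0$ for $2<\alpha<3$. This proves convexity.

For $\alpha<1$, take $M=I$ and the walks in \eqref{eq:cutoff} with $\tau=5/2$. At $t=1,2,3$ the values of $(1-\alpha)D_\alpha$ tend to $1,1,0$, so convexity fails.

For $\alpha>3$ we discretize the heat flow and use a power-law test function; compare the discussion of the endpoint $3$ in \citet{Sun}. Let $g$ be smooth and positive on $\mathbb R/\mathbb Z$. On $\mathbb Z_n$, let $Q$ jump to each neighbour at rate $n^2$, and let $M(x,y)$ be proportional to $g((y-x)/n)$. As $n\to\infty$, the value of \eqref{eq:second} at $t=0$ tends to a positive multiple of
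\[
\int\Big(g^{\alpha-2}(g'')^2+\frac{g^{\alpha-1}g''''}{\alpha-1}\Big)=\int\Big(2g^{\alpha-2}(g'')^2-\frac{(\alpha-2)(\alpha-3)}3g^{\alpha-4}(g')^4\Big),
\]
where we integrated by parts. Put $\beta=3/\alpha<1$ and $g=(\varepsilon^2+\sigma)^{\beta/2}$, where $\sigma$ is smooth, positive away from $0$, and equal to $x^2$ on $|x|\le1/4$. The last integrand is $O(1/\varepsilon)$ on $|x|\le\varepsilon$ and $O(1)$ on $1/4\le|x|\le1/2$. In between, it equals
\[
-\frac{\beta^2(1-\beta)}{|x|}+O\Big(\frac{\varepsilon^2}{|x|^3}\Big).
\]
The integral is therefore $-2\beta^2(1-\beta)\ln(1/\varepsilon)+O(1)$, which is negative for small $\varepsilon$.
\end{proof}

\begin{example}[Tsallis entropy on abelian groups]
Let $\mu_t$ be the law of a continuous-time symmetric random walk on a finite abelian group, with an arbitrary initial law $\mu_0$. The matrix $M(x,y)=\mu_0(y-x)$ commutes with the generator, and $D_\alpha(Me^{tQ}\|\Pi)$ is a decreasing affine function of the Tsallis entropy $(1-\sum_x\mu_t(x)^\alpha)/(\alpha-1)$. So this entropy is concave in $t$ for all such walks if and only if $1\le\alpha\le3$.
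\end{example}

\begin{example}[Burn-in for Ces\`aro averages]
Take $M=T^{-1}\int_0^Te^{sQ}\,ds$. For $1\le\alpha\le3$, the $\alpha$-divergence of the average $T^{-1}\int_t^{t+T}e^{sQ}\,ds$ from $\Pi$ is a convex function of the burn-in time $t$. This covers every continuous-time Metropolis--Hastings chain, at any temperature.
\end{example}

\begin{remark}
For $r(t)=R_\alpha(e^{tQ}\|\Pi)$ and $1<\alpha\le3$, Theorem \ref{thm:D} says that $r''\ge-(\alpha-1)(r')^2$. Thus the strong concavity allowed by Theorem \ref{thm:main} can occur only where $r$ is falling quickly.

The counterexample for $\alpha>3$ has $M\ne I$. For $M=I$, the expansion in Proposition \ref{prop:integer} shows that $D_\alpha(e^{tQ}\|\Pi)$ is also convex at all integer orders. We do not know whether it is convex at non-integer $\alpha>3$.
\end{remark}

\subsection{Lower bounds on mixing times by extrapolation}\label{sec:mix}

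The $\pi$-weighted R\'enyi mixing time $\bar t^{(R_\alpha)}_{\mathrm{mix}}(\varepsilon,P)$ of \citet{WC} is the least integer $t\ge1$ with $R_\alpha(P^t\|\Pi)<\varepsilon$. Convexity turns any two consecutive values of the divergence into a lower bound on it.

\begin{corollary}
Let $P\in\mathcal L_+$, let $\alpha$ be a positive integer, and write $r(t)=R_\alpha(P^t\|\Pi)$. If $t\ge1$ and $r(t)\ge\varepsilon>0$, then
\begin{equation}\label{eq:extra}
\bar t^{(R_\alpha)}_{\mathrm{mix}}(\varepsilon,P)>t+\frac{r(t)-\varepsilon}{r(t-1)-r(t)}.
\end{equation}
For each $\alpha\in(1,2)$ and $\varepsilon>0$, this bound fails for some $P\in\mathcal L_c$.
\end{corollary}

\begin{proof}
At integer orders, $r$ is convex and tends to $0$. So it is non-increasing, $r(t-1)>r(t)$, and $r(s)\ge r(t)-(s-t)(r(t-1)-r(t))$ for $s\ge t$. This gives \eqref{eq:extra}.

For $1<\alpha<2$, Theorem \ref{thm:main} provides a chain $P_0\in\mathcal L_c$ whose sequence $r_0$ has a negative second difference at $t=2$. Choose $\ell$ with $r_0(3)<\ell<2r_0(2)-r_0(1)$. Form the disjoint union of $P_0^{\otimes N}$ and a single state, giving the former the mass $w$ defined by $w^{2-\alpha}=e^{-(\alpha-1)N\ell}$. By \eqref{eq:union}, as $N\to\infty$,
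\[
r(1)=N(r_0(1)-\ell)+o(1),\qquad r(2)=N(r_0(2)-\ell)+o(1),\qquad r(3)\to0.
\]
For large $N$ we thus have $r(3)<\varepsilon$ and $r(2)-\varepsilon>r(1)-r(2)$. Both inequalities persist when the union is made irreducible by a small perturbation. The mixing time is then at most $3$, while the right side of \eqref{eq:extra} at $t=2$ exceeds $3$.
\end{proof}

\end{document}
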